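# On Remote Estimation of Unimodal Sources with Multiple Channels and Unrestricted Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies mean square estimation of a scalar i.i.d. source by a sensor that may stay silent, use a memoryless noisy channel, or use a perfect channel. Threshold-in-threshold scheduling is known to be optimal when the source density is symmetric and unimodal, the schedule is required to be symmetric, and the code is required to be affine (piecewise affine if a side channel carries the sign). We remove both requirements and the symmetry of the density. Without a side channel, for every unimodal density of finite variance and every noisy channel, any strategy is matched or beaten by one whose schedule is described by two nested intervals. Among densities that are continuous and positive on an interval and zero elsewhere, this property characterizes unimodality. With the sign side channel, we obtain a corresponding structure and extend the threshold-in-threshold theorem to arbitrary codes. These structural results hold under soft and hard constraints. For symmetric unimodal sources under the soft constraint, we also find the worst loss from a symmetric schedule in two settings. With affine codes at signal-to-noise ratio $\gamma$ and no side channel, it is the factor $(1+1/\sqrt{1+\gamma})^2$. With the side channel and arbitrary codes, over all channels having no average input constraint, it is $9/5$.

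## I. Introduction

This paper determines the form of optimal schedules in the two-channel remote estimation problem of Gao, Akyol and Başar [4], [5], when neither the schedule nor the code is restricted.

In [1], Imer and Başar optimized threshold policies for a sensor with a limited number of noiseless transmissions. Majorization arguments later showed that such policies are globally optimal for symmetric unimodal sources [2], [3]. A single additive noise channel, accompanied by a side channel for the sign, was treated in [6]. There, a symmetric threshold was shown to be optimal for even log-concave densities, under piecewise affine coding and an ordering restriction on the conditional means.

In [4], the sensor was given both a cheap noisy channel and a costly perfect one. A counterexample showed that symmetric schedules can be suboptimal, and the unrestricted problem was left open. The main theorem of [4] concerns a modified problem with the sign side channel. It states that, for a symmetric unimodal density and piecewise affine codes, threshold-in-threshold policies are optimal *among symmetric policies*. The extended version [5, Theorem 2] keeps these hypotheses and is, as far as we know, the strongest structural result for this model. Recent work on hybrid channels [7] obtains thresholds for an autoregressive source, with uncoded packets and a fixed estimator.

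In this paper, we prove the following for sources of finite variance.

1. In the original problem, if the density is unimodal, the sensor may be taken to be silent on an interval, to use the noisy channel on the rest of a larger interval, and to use the perfect channel outside it (Theorem 1). The noisy channel and the code are arbitrary. Unimodality is necessary within a natural class of densities (Theorem 2), and all four thresholds can be needed.
2. In the modified problem, the theorem of [4] holds for arbitrary codes and channels, and also against a jammer. If symmetry is dropped as well, at most one additional interval appears (Theorem 4).
3. For symmetric unimodal densities under the soft constraint, we bound the loss from symmetric scheduling. In the affine setting of the counterexample of [4], the sharp factor is $(1+1/\sqrt{1+\gamma})^2$ (Theorem 3). In the modified problem the factor is at most $2$, and the sharp factor over channels without an average input constraint is $9/5$ (Theorem 5).

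Theorem 6 carries the structural results over to the hard constraint.

The structural proofs never evaluate the distortion of a code. They rearrange the source values while keeping the law of the transmitted signal fixed. One step develops the idea in [4] of sliding an interval toward the origin. We replace the variance comparison used there by a Lipschitz comparison, as in the theory of the dispersive order [8], and apply the same map to the decoder. The other step is an exchange argument of a kind used in quantization [9], [10] and in transport formulations of coding and control [11], [12].

## II. Problem Formulation

### A. System Model

The source $X_1,\dots,X_T$ is real and i.i.d., with density $p$ and finite variance. We write $P(B)=\int_Bp$. At time $t$ the sensor selects $U_t\in\{0,1,2\}$, and the decoder learns $U_t$.

- If $U_t=0$, nothing else is received.
- If $U_t=1$, an input $Y_t$ enters the noisy channel and the decoder receives the output $\tilde Y_t$.
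- If $U_t=2$, the decoder receives $X_t$.

When $U_t\ne1$, $Y_t$ is a dummy symbol. The noisy channel is any memoryless stochastic kernel between standard Borel spaces. The channel of [4] is $\tilde Y_t=Y_t+V_t$, with the power constraint $\mathbb E[Y_t^2\mid U_t=1]\le P_T$. We allow this constraint, any other constraint on the law of $(U_t,Y_t)$, or none. It is imposed for each realization of the past.

### B. Communication Constraints

Under the *soft constraint*, decision $i$ costs $c_i$, where $c_0=0$ and $0\le c_1,c_2<\infty$. Under the *hard constraint*, decisions are free, but decision $i\in\{1,2\}$ may be taken at most $N_i$ times.

### C. Decision Strategies

The sensor, encoder and decoder use Borel functions of their present and past observations. A *one-stage strategy* is a quadruple $(f,g,h,a)$ with $U=f(X)$, with $Y=g(X)$ when $U=1$, and with

$$
\hat X=\begin{cases}a,&U=0,\\ h(\tilde Y),&U=1,\\ X,&U=2.\end{cases}
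$$

Let $\mathcal T_i=f^{-1}(i)$. The policy $f$ is *symmetric* if $f(x)=f(-x)$. It is *interval-in-interval* if, up to a $P$-null set,

$$
\mathcal T_0=(\beta_1^-,\beta_1^+),\qquad \mathcal T_0\cup\mathcal T_1=(\beta_2^-,\beta_2^+)
$$

for some $-\infty\le\beta_2^-\le\beta_1^-\le\beta_1^+\le\beta_2^+\le\infty$. It is *threshold-in-threshold* if moreover $\beta_i^-=-\beta_i^+$ for $i=1,2$.

### D. Optimization Problems

Under the hard constraint, we minimize $\sum_t\mathbb E(X_t-\hat X_t)^2$. Under the soft constraint, we add $\sum_t\mathbb E\,c_{U_t}$ to this sum.

Given the entire past, the policies at time $t$ form an admissible one-stage strategy for a source with density $p$. The soft problem therefore reduces, as in [5, Theorem 1], to minimizing

$$
J=\mathbb E\,c_U+D,\qquad D=\mathbb E(X-\hat X)^2 .
$$

Optimal values are infima. We do not assume that an optimal code exists.

## III. Preliminaries

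### A. Problem with Affine Coding

Suppose the noise is additive, with mean zero and variance $\sigma_V^2$. Put $\gamma=P_T/\sigma_V^2>0$ and $\theta=1/(1+\gamma)$. With the affine code of [4], a schedule $f$ costs [5, Eq. (3)]

$$
J_{\rm aff}(f)=\min_{a,b}\Big\{\int_{\mathcal T_0}(x-a)^2p\,dx+\int_{\mathcal T_1}\big(c_1+\theta(x-b)^2\big)p\,dx+c_2P(\mathcal T_2)\Big\}.\tag{1}
$$

With the sign side channel and piecewise affine codes, the same formula holds with a separate $b$ for each sign [5, Eq. (5)].

**Remark 1.** Consider a channel that erases its real input with probability $\theta$ and otherwise delivers it. If $b$ is the estimate after an erasure, every code has distortion at least $\theta\int_{\mathcal T_1}(x-b)^2p\,dx$ on $\mathcal T_1$, and sending $X$ attains this bound. Thus (1) is also the cost of $f$ under *unrestricted* coding over this erasure channel, with no input constraint. The same is true with the side channel. Our results for arbitrary channels therefore apply to the affine models of [4] as well.

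### B. Rearrangements

Let $B,B'$ be Borel sets with $P(B)=P(B')>0$. Since $P$ has no atoms, the relation

$$
P\big(B'\cap(-\infty,\sigma(x)]\big)=P\big(B\cap(-\infty,x]\big)\tag{2}
$$

defines, up to null sets, a measure-preserving Borel bijection $\sigma:B\to B'$. We call it the *increasing map*. Given two finite partitions of $\mathbb R$ with matching probabilities, the increasing maps between corresponding cells form a $P$-preserving bijection $\sigma$, again up to null sets.

To *rearrange* a strategy by $\sigma$ is to replace $(f,g)$ by $(f\circ\sigma^{-1},g\circ\sigma^{-1})$. We evaluate the new strategy on $X'=\sigma(X)$, which has density $p$. On this input it produces the same $U$ and $Y$ as the old strategy produces on $X$, so we may also use the same $\tilde Y$. In particular, the law of $(U,Y)$ is unchanged, and so are admissibility and the communication cost.

## IV. The Problem with Soft Constraint

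### A. Interval-in-Interval Policies

**Assumption 1.** The density $p$ is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$.

Without a side channel, a translation brings any unimodal density to this form.

**Theorem 1.** *Let Assumption 1 hold, and let the noisy channel be arbitrary. For every one-stage strategy with finite distortion, there is a strategy with an interval-in-interval policy, the same law of $(U,Y)$, and no larger distortion. Hence the restriction to such policies does not change the optimal cost, and if an optimal strategy exists, one of this form exists.*

The proof uses two lemmas, both under Assumption 1.

**Lemma 1.** *For every strategy there is one with the same law of $(U,Y)$ and no larger distortion, for which $\mathcal T_0\cup\mathcal T_1$ is an interval with endpoints $\beta_2^-\le0\le\beta_2^+$. The construction does not depend on the channel, and it preserves the sign of the source on $\{U\neq2\}$.*

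*Proof.* Let $A=\mathcal T_0\cup\mathcal T_1$, and define the signed integrals

$$
F(x)=\int_0^xp,\qquad F_A(x)=\int_0^xp\,\mathbf 1_A .
$$

The support $\Sigma$ of $P$ is a closed interval containing $0$, and $F$ is continuous and strictly increasing on $\Sigma$. Since $F_A(x)$ lies between $0$ and $F(x)$, every $x\in\mathbb R$ has a unique $\varphi(x)\in\Sigma$ with

$$
F(\varphi(x))=F_A(x).\tag{3}
$$

The map $\varphi$ is nondecreasing, and $\varphi(x)$ lies between $0$ and $x$.

We claim that $\varphi$ is 1-Lipschitz. Let $0\le x<x'$. Because $0\le\varphi(x)\le x$ and $p$ is nonincreasing on $(0,\infty)$,

$$
F(\varphi(x)+x'-x)-F(\varphi(x))\ \ge\ F(x')-F(x)\ \ge\ F_A(x')-F_A(x).
$$

By (3), $F(\varphi(x)+x'-x)\ge F(\varphi(x'))$. Strict monotonicity on $\Sigma$ gives $\varphi(x')-\varphi(x)\le x'-x$. The negative half-line is treated in the same way, which proves the claim.

Let $I=(\varphi(-\infty),\varphi(+\infty))$. By (3), $P(I)=P(A)$, and the restriction of $\varphi$ to $A$ is the increasing map onto $I$. It preserves signs almost surely. Extend it to $\sigma$ by the increasing map from $A^c$ to $I^c$.

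Rearrange the strategy by $\sigma$, and replace $(h,a)$ by $(\varphi\circ h,\varphi(a))$. When $U=2$, the error is still zero. When $U\ne2$, the new error is

$$
|\varphi(X)-\varphi(\hat X)|\le|X-\hat X|.\qquad\blacksquare
$$

**Lemma 2.** *Consider a strategy with finite distortion and an interval $I\subseteq\mathcal T_0\cup\mathcal T_1$. Let $m(x)=\mathbb E[\hat X\mid X=x]$ and $Z=I\cap\mathcal T_0$. Split $I\cap\mathcal T_1$ into Borel sets $L$ and $R$, with $m\le a$ on $L$ and $m\ge a$ on $R$. Partition $I$, from left to right, into intervals $L',Z',R'$ having the probabilities of $L,Z,R$.*

*Let $\sigma$ consist of the increasing maps $L\to L'$, $Z\to Z'$, $R\to R'$, and the identity off $I$. Then rearranging by $\sigma$, with the decoder unchanged, does not increase the distortion.*

*Proof.* For almost every $x\in L$, (2) gives

$$
P\big(I\cap(-\infty,\sigma(x)]\big)=P\big(L\cap(-\infty,x]\big)\le P\big(I\cap(-\infty,x]\big),
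$$

so $\sigma(x)\le x$. Likewise $\sigma(x)\ge x$ on $R$. On $Z$ we have $m=a$. Therefore

$$
(\sigma(x)-x)(m(x)-a)\ge0\quad\text{for $P$-almost every }x\in I.\tag{4}
$$

With $X'=\sigma(X)$, on the event $\{X\in I\}$ we have

$$
(X'-\hat X)^2-(X-\hat X)^2=(X'-a)^2-(X-a)^2-2(X'-X)(\hat X-a).
$$

All terms are integrable. The first two on the right have equal expectations on this event, because $\sigma$ preserves $P$ on $I$. Conditioning the last term on $X$ shows that the distortion changes by

$$
-2\int_I(\sigma(x)-x)(m(x)-a)\,p(x)\,dx,
$$

which is nonpositive by (4). ∎

*Proof of Theorem 1.* Apply Lemma 1. Then apply Lemma 2 to the resulting strategy, with $I=\mathcal T_0\cup\mathcal T_1$ and $L=\mathcal T_1\cap\{m<a\}$. The new silent region is the subinterval $Z'$ of $I$. ∎

**Remark 2.** The input $Y$ may include the index of one of several noisy channels, or side bits chosen freely by the encoder. Because the law of $(U,Y)$ is preserved, Theorem 1 also covers these models, with a separate price and power constraint for each channel. In that case $\mathcal T_1$ is the union of the noisy regions.

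The next result shows that unimodality is the right hypothesis.

**Theorem 2.** *Let $p$ be continuous and positive on an open interval and zero elsewhere. If $p$ is not unimodal about any point, there are a finite-alphabet channel and costs $c_1,c_2$ for which the infimum of $J$ over interval-in-interval policies strictly exceeds the optimal cost.*

*Proof.* There are $x_1<x_2<x_3$ with $0<p(x_2)<\min\{p(x_1),p(x_3)\}$. Choose $\tau,\eta,\delta>0$ so that the intervals $B_i=[x_i-3\delta,x_i+3\delta]$ are disjoint and

$$
p\ge\tau+\eta\ \text{ on }B_1\cup B_3,\qquad \eta\le p\le\tau-\eta\ \text{ on }B_2 .
$$

Set $c_1=0$, $c_2=\delta^2$, and $v=\int(\delta^2-x^2)_+dx=4\delta^3/3$.

An *$N$-point scheme* assigns each $x$ either to one of $N$ reproduction points or to the perfect channel. For $N\ge2$, these schemes are exactly the strategies over a noiseless channel with $N-1$ inputs, since silence supplies one more point. Let $\Lambda=J+N\tau v$, and let $\Lambda^*$ be its infimum over all $N\ge0$ and all schemes. As $J\ge0$, there is an $N^*$ such that the infimum over $N^*$-point schemes equals $\Lambda^*$.

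Take any scheme that uses the perfect channel exactly outside an interval $I$. If $I$ meets both $B_1$ and $B_3$, it contains $B_2$. Hence one of the following cases occurs.

*Case I: $I$ misses $B_i$ for some $i\in\{1,3\}$.* Add the point $x_i$ and assign $[x_i-\delta,x_i+\delta]$ to it. Then $J$ falls by at least $(\tau+\eta)v$, so $\Lambda$ falls by at least $\eta v$.

*Case II: some reproduction point is within $2\delta$ of $x_2$.* Delete it and send its cell over the perfect channel. Then $J$ rises by at most $(\tau-\eta)v$, so $\Lambda$ falls by at least $\eta v$.

*Case III: $I\supseteq B_2$ and no point is within $2\delta$ of $x_2$.* On $[x_2-\delta/2,x_2+\delta/2]$ the error is at least $3\delta/2$. Sending this interval over the perfect channel lowers $\Lambda$ by at least $5\eta\delta^3/4$.

Every such scheme therefore has $\Lambda\ge\Lambda^*+\eta\delta^3$. With at most one reproduction point, the best assignment is of this kind, so $N^*\ge2$. Over the noiseless channel with $N^*-1$ inputs, every interval-in-interval strategy thus exceeds the optimal cost by at least $\eta\delta^3$. ∎

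### B. The Cost of Symmetry under Affine Coding

**Assumption 2.** The density satisfies $p(x)=p(-x)$.

Minimizing (1) pointwise gives $\inf_fJ_{\rm aff}(f)=\inf_{a,b}\Phi(a,b)$, where

$$
\Phi(a,b)=\mathbb E\,e_{a,b}(X),\qquad e_{a,b}(x)=\min\{(x-a)^2,\ c_1+\theta(x-b)^2,\ c_2\}.
$$

Under Assumption 2, a symmetric policy has $a=b=0$. The best symmetric cost is therefore $\Phi(0,0)$, and a threshold-in-threshold policy attains it [5, Corollary 1]. The counterexample in [4] shows that this can exceed the optimum. We now find the largest possible ratio.

**Theorem 3.** *Under Assumptions 1 and 2, for all $c_1,c_2$ and $\gamma$,*

$$
\Phi(0,0)\le\Big(1+\frac1{\sqrt{1+\gamma}}\Big)^2\inf_fJ_{\rm aff}(f).
$$

*For every $\gamma$, equality holds when $X$ is uniform on $[-1,1]$, $c_1=0$ and $c_2=1$.*

*Proof.* We compare sublevel sets, as in the majorization arguments of [2]. Fix $a,b$, and put

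$$
K=(1+\sqrt\theta)^2,\qquad r(z)=\sqrt z+\sqrt{(z-c_1)_+/\theta}.
$$

For $0\le z<c_2$, the set $\{e_{a,b}\le z\}$ has length at most $2r(z)$. By Assumptions 1 and 2, its probability is at most $\mathbb P(|X|\le r(z))$.

Let $|x|\le r(z)$. If $z\le c_1$, then $x^2\le z$. If $z>c_1$, then

$$
c_1+\theta x^2\le z+\theta z+2\sqrt{\theta z(z-c_1)}\le Kz .
$$

In both cases $e_{0,0}(x)\le Kz$. Hence

$$
\mathbb P\big(e_{0,0}(X)>Kz\big)\le\mathbb P\big(e_{a,b}(X)>z\big).
$$

For $z\ge c_2$ both sides vanish. Integrating over $z$ gives $\Phi(0,0)\le K\Phi(a,b)$.

In the uniform case, $\Phi(0,0)=\theta/3$. Split $[-1,1]$ into a silent interval of length $\ell_0=2\sqrt\theta/(1+\sqrt\theta)$ and a noisy interval of length $\ell_1=2/(1+\sqrt\theta)$. This policy costs $(\ell_0^3+\theta\ell_1^3)/24=\theta/(3K)$. ∎

In this extremal case, as in [4], the gain comes from making the noisy region connected. The following example shows that an optimal noisy region need not be connected.

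*Example.* Let $X$ be standard Gaussian, $c_1=0$ and $c_2=1$. We show that for large $\gamma$, every minimizer of (1) is asymmetric and has four distinct finite thresholds. By Remark 1, the number of thresholds in Theorem 1 therefore cannot be reduced.

Let $\theta\to0$ and $\rho=\theta^{-1/2}$. On $|x-1|\le\sqrt\theta/4$ we have $\theta x^2-(x-1)^2\ge\theta/2$. Thus $\Phi(1,0)\le\theta-k\theta^{3/2}$ for a constant $k>0$. On the other hand, for every $b$, symmetry and unimodality give

$$
\Phi(b,b)=\mathbb E\min\{\theta(X-b)^2,1\}\ge\Phi(0,0)=\theta-o(\theta^2).\tag{5}
$$

If $|b|\ge\rho/3$ and $\rho\geq 12$, then $e_{a,b}\ge1/16$ on $[-1,1]$ outside an interval of length $1/2$, so $\Phi(a,b)$ exceeds a positive constant. If $|b|<\rho/3$ and $|a-b|\ge\rho-1$, then $|a|\ge\rho/2$, and

$$
\Phi(a,b)\ge\Phi(b,b)-\mathbb P(|X|\ge\rho/2-1)\ge\theta-o(\theta^2).
$$

So for small $\theta$, the continuous function $\Phi$ attains its minimum, and every minimizer has $0<|a-b|<\rho-1$.

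An optimal policy must select the smallest term of $e_{a,b}$ almost everywhere, for some minimizer $(a,b)$. Its silent interval has the distinct endpoints $b+(a-b)/(1\pm\sqrt\theta)$. Both lie strictly inside $\mathcal T_0\cup\mathcal T_1=(b-\rho,b+\rho)$. The policy is asymmetric because its cost is below $\Phi(0,0)$.

### C. Modified Problem

Suppose now, as in [4], that the decoder also receives $S=\operatorname{sgn}X$ when $U=1$, and forms $h(\tilde Y,S)$. If a power constraint is present, it is

$$
\mathbb E[Y^2\mid U=1,S=s]\le P_T,\qquad s=\pm1,\tag{6}
$$

which is the normalization of the encoders in [4]. The maps $g$ and $h$ are otherwise arbitrary.

**Theorem 4.** *Consider the modified problem under Assumption 1, with an arbitrary channel and a strategy of finite distortion.*

*(a) There is a strategy with the same law of $(U,S,Y)$ and no larger distortion whose decisions, read outward from the origin, are $0,1,2$ on one half-line and $1,0,1,2$ on the other. Each listed decision occupies an interval, possibly empty.*

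*(b) If Assumption 2 holds and the given policy is symmetric, the new policy can be taken threshold-in-threshold. The new strategy can then be chosen independently of the channel kernel, and it is no worse than the old one for every kernel.*

*Proof.* Project $h(\cdot,+1)$ onto $[0,\infty)$ and $h(\cdot,-1)$ onto $(-\infty,0]$. This increases no error. Apply Lemma 1, which preserves $S$ and both of these ranges. Let $I_-$ and $I_+$ be the negative and positive parts of the resulting interval.

(a) Suppose $a\ge0$; the other case is the mirror image. On $I_-\cap\mathcal T_1$ we have $m\le0\le a$, so Lemma 2 applies to $I_-$ with $R=\emptyset$. Apply it also to $I_+$, with $L=I_+\cap\mathcal T_1\cap\{m<a\}$. Both rearrangements preserve signs, and they give the stated patterns.

(b) Since $\mathcal T_0$ and $p$ are symmetric, we may set $a=0$ at the outset, and Lemma 1 leaves $a=0$. Apply Lemma 2 with $R=\emptyset$ on $I_-$ and with $L=\emptyset$ on $I_+$. Both half-lines now have the pattern $0,1,2$. Each decision has the same probability on the two half-lines, so the thresholds are symmetric. None of these choices involves the kernel. For a kernel under which the old distortion is infinite, there is nothing to prove. ∎

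By Remark 1, part (b) contains the main theorem of [4] and [5, Theorem 2].

**Remark 3.** Affine codes were motivated in [4] by a jammer who selects the noise law. Part (b) applies to that problem directly. For any family of noise laws, the infimum of the worst-case cost over symmetric policies and arbitrary codes is unchanged by the restriction to threshold-in-threshold policies.

We next bound what the symmetry restriction loses. Let $J^*$ be the optimal cost of the modified problem, and let $J^{\rm s}$ be the infimum over strategies with symmetric policies. By Theorem 4(b), under Assumptions 1 and 2, $J^{\rm s}$ is also the infimum over threshold-in-threshold policies.

**Theorem 5.** *Consider the modified problem under Assumptions 1 and 2.*

*(a) For every channel, with or without (6), $J^{\rm s}\le2J^*$.*

*(b) For every channel with no constraint on the input law, $J^{\rm s}\le\frac95J^*$.*

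*(c) No smaller constant is valid in (b) for all sources, channels and costs.*

Part (b) covers finite-alphabet channels and amplitude-limited additive channels. By Remark 1, it also covers the piecewise affine model of [4].

*Proof.* Fix a strategy of finite cost. By reflection, assume $a\ge0$. Write $J=J_-+J_+$, where $J_\pm$ is the cost incurred on $\{\pm X>0\}$.

(a) On the negative half-line, replacing $a$ by $0$ increases no error. Mirror the resulting rules onto the positive half-line, with the same channel inputs and negated estimates. This preserves (6) and gives

$$
J^{\rm s}\le2J_-\le2J.\tag{7}
$$

(b) We show that also

$$
J^{\rm s}\le18J_+.\tag{8}
$$

Then (7) and (8) give $J\ge(\frac12+\frac1{18})J^{\rm s}=\frac59J^{\rm s}$, as required.

For each input $y$ under which $h(\tilde Y,+1)$ has a finite second moment, let $m_y$ and $v_y$ be its mean and variance. For $x\in\mathbb R$, define

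$$
j(x)=\min\Big\{c_2,\ \inf_y\big[c_1+v_y+(x-m_y)^2\big]\Big\},
$$

$$
e(x)=\min\{j(x),(x-a)^2\},\qquad e_0(x)=\min\{j(x),x^2\}.
$$

Then $J_+\ge\int_0^\infty e\,p$. The infimum over $y$ is unchanged if we keep only a countable dense set of the pairs $(m_y,v_y)$. So, with the silent estimate set to $0$, a Borel rule achieves $e_0$ to within any prescribed positive error. This rule is admissible because the input law is unconstrained. Mirroring it gives $J^{\rm s}\le2\int_0^\infty e_0\,p$.

On $(0,\infty)$, the nonincreasing function $p$ is a mixture of indicators of intervals $(0,r)$. Hence (8) follows once we prove

$$
\int_0^r(e_0-9e)\,dx\le0\qquad\text{for every }r>0.\tag{9}
$$

The function $j(x)-(x-a)^2$ is concave, nonnegative at $a$, and negative for large $|x|$. It is therefore nonnegative exactly on an interval $[s,t]\ni a$, and $j(s)=(a-s)^2$. Also, $\sqrt j$ is an infimum of 1-Lipschitz functions, so it is 1-Lipschitz. With $\xi=2s-a\le s$, we obtain

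$$
\sqrt{j(x)}\ge x-\xi\quad(x\le s),\qquad \sqrt{j(x)}\le x-\xi\quad(x\ge s).\tag{10}
$$

Let $\xi_+=\max\{\xi,0\}$. At any $x\ge0$ outside $[\xi_+,t]$ we have $e=j\ge e_0$, so the integrand in (9) is nonpositive. On $[\xi_+,t]$, put $d(x)=\min\{x-\xi_+,|x-a|\}$. We claim that

$$
e_0(x)-9e(x)\le(x-\xi_+)^2-9d(x)^2.\tag{11}
$$

If $x\ge s$, then $e=(x-a)^2\ge d^2$. Moreover $e_0\le(x-\xi_+)^2$, by (10) when $\xi\ge0$ and by $e_0\le x^2$ when $\xi<0$. If $x<s$, then $e_0\le e=j$, and (10) gives $j\ge(x-\xi_+)^2$. The left side of (11) is then at most $-8(x-\xi_+)^2$, which is at most the right side. This proves (11).

It remains to integrate (11) over an interval $[\xi_+,\xi_++\ell]\subseteq[\xi_+,t]$. There, the set $\{d\le u\}$ has length at most $3u$, so

$$
\int d^2\,dx\ \ge\int_0^{\ell/3}2u(\ell-3u)\,du=\frac{\ell^3}{27}=\frac19\int(x-\xi_+)^2dx .
$$

This proves (9).

(c) Let $\kappa=1/10$, $b>3$ and $\varepsilon=\kappa/b^2$. Let $X$ be uniform on $[-1,1]$ with probability $1-\varepsilon$, and uniform on $[-b,b]$ with probability $\varepsilon$. Set $c_1=0$ and $c_2=b^2$. The channel has $M$ symbols. It delivers its input with probability $1-\eta$, and otherwise outputs a uniformly random symbol. Fix $M$ and $\eta\in(0,1)$, and let $b\to\infty$.

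Consider a symmetric strategy of cost at most $\kappa/3$. We may take $a=0$. Every source value $x\notin\mathcal T_1$ then costs at least $x^2$. The set $[0,1]\setminus\mathcal T_1$ has length less than $1/2$, since otherwise the cost would be at least $(1-\varepsilon)/24>\kappa/3$. Consequently, for each output $k$ and sign $s$,

$$
\mathbb P\big(|X|\le1,\ U=1,\ S=s,\ \tilde Y=k\big)\ge\frac{\eta}{5M}.
$$

The cost bound now forces $|h(k,s)|\le C$, where $C$ depends only on $M$ and $\eta$. Every source value $x$ thus costs at least $(|x|-C)_+^2$. For $b>C$, the wide component alone contributes at least $\frac\kappa3(1-C/b)^3$. Hence

$$
\liminf_{b\to\infty}J^{\rm s}\ge\kappa/3 .
$$

For comparison, stay silent on $x>b/3$, with $a=2b/3$. Elsewhere, send the index of $\min\{|x|,1\}$ in a uniform $M$-cell partition of $[0,1]$, and decode to the signed midpoint. The narrow component costs at most $\eta+M^{-2}$. The cost of the wide component tends to

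$$
\frac\kappa2\Big(\int_{-1}^{1/3}u^2du+\int_{1/3}^1(u-\tfrac23)^2du\Big)=\frac{5\kappa}{27}.
$$

Letting $M\to\infty$ and $\eta\to0$ gives ratios $J^{\rm s}/J^*$ arbitrarily close to $\frac{\kappa/3}{5\kappa/27}=\frac95$. ∎

## V. The Problem with Hard Constraint

Theorems 1 and 4 preserve the probability of each decision, so they extend to limited transmission budgets. Let $n=(n_1,n_2)$ be the numbers of remaining channel uses. Put $n^{(0)}=n$, $n^{(1)}=(n_1-1,n_2)$ and $n^{(2)}=(n_1,n_2-1)$.

For a probability vector $q=(q_0,q_1,q_2)$, let $\mathcal D(q)$ be the infimum of the distortion over admissible one-stage strategies with an interval-in-interval policy and $\mathbb P(U=i)=q_i$. Define $W_{T+1}=0$ and

$$
W_t(n)=\inf_q\Big\{\mathcal D(q)+\sum_{i:\,q_i>0}q_i\,W_{t+1}(n^{(i)})\Big\},\tag{12}
$$

where, for $i=1,2$, we require $q_i=0$ if $n_i=0$.

**Theorem 6.** *Under Assumption 1, for every memoryless channel, the optimal cost of the original problem with hard constraint is $W_1(N_1,N_2)$. It is approached by strategies with interval-in-interval policies whose thresholds and codes depend only on the time and the remaining budgets.*

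*In the modified problem, the same holds with the policies of Theorem 4(a) used in the conclusion and in the definition of $\mathcal D$. If Assumption 2 also holds and schedules must be symmetric in the current observation, it holds with threshold-in-threshold policies.*

*Proof.* Fix any admissible strategy. We show by backward induction that its expected cost from time $t$ onward, given the entire past, is at least $W_t(n)$, where $n$ is the current budget. This is trivial for $t=T+1$.

Given the past, $X_t$ has density $p$ and the channel kernel is unchanged. The policies at time $t$ form an admissible one-stage strategy, whose decision probabilities $q$ are allowed in (12). By Theorem 1, the conditional distortion is at least $\mathcal D(q)$. By the induction hypothesis, the conditional future cost is at least $\sum_iq_iW_{t+1}(n^{(i)})$. This proves the lower bound.

Conversely, for each of the finitely many pairs $(t,n)$, choose a one-stage strategy that comes within $\varepsilon$ of the infimum in (12). The decoder knows $n$ because it observes the decisions. The resulting strategy is therefore admissible, and its cost is at most $W_1(N_1,N_2)+T\varepsilon$.

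For the modified problem, use Theorem 4 in place of Theorem 1. ∎

## VI. Conclusions

For a scalar i.i.d. unimodal source under squared error, scheduling among silence, a noisy channel and a perfect channel reduces to the choice of four thresholds, whatever the memoryless channel and without any restriction on the code. With a sign side channel, the threshold-in-threshold theorem of [4] does not need affine coding. For symmetric unimodal sources under the soft constraint, we obtained sharp bounds on the loss from symmetric scheduling in two settings.

These results describe the schedule and do not identify the optimal code. We have also left open the exact worst-case loss from symmetry in the modified problem under the average power constraint (6), where Theorem 5 gives the upper bound $2$.

## References

[1] O. C. Imer and T. Başar, "Optimal estimation with limited measurements," *Int. J. Systems, Control and Communications*, vol. 2, 2010.

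[2] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Automatic Control*, vol. 56, 2011.

[3] A. Nayyar, T. Başar, D. Teneketzis, and V. V. Veeravalli, "Optimal strategies for communication and remote estimation with an energy harvesting sensor," *IEEE Trans. Automatic Control*, vol. 58, 2013.

[4] X. Gao, E. Akyol, and T. Başar, "On remote estimation with multiple communication channels," arXiv:1510.00059, 2015.

[5] X. Gao, E. Akyol, and T. Başar, "On remote estimation with multiple communication channels," extended version, arXiv:1804.02609, 2018.

[6] X. Gao, E. Akyol, and T. Başar, "Optimal communication scheduling and remote estimation over an additive noise channel," arXiv:1610.05471, 2016.

[7] M. Dutta, R. Singh, and S. Bhatnagar, "Optimal scheduling for remote state estimation over hybrid channels," arXiv:2607.16950, 2026.

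[8] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*. Springer, 2007.

[9] N. Farvardin and V. Vaishampayan, "Optimal quantizer design for noisy channels: An approach to combined source-channel coding," *IEEE Trans. Information Theory*, vol. 33, 1987.

[10] A. György and T. Linder, "On the structure of optimal entropy-constrained scalar quantizers," *IEEE Trans. Information Theory*, vol. 48, 2002.

[11] E. Akyol, K. Viswanatha, K. Rose, and T. Ramstad, "On zero delay source-channel coding," arXiv:1302.3660, 2013.

[12] Y. Wu and S. Verdú, "Witsenhausen's counterexample: A view from optimal transport theory," in *Proc. IEEE Conf. Decision and Control*, 2011.
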